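# The Limits of Hedged Maximum Likelihood on a Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedged maximum likelihood estimation (HMLE) multiplies the likelihood by $\det(\rho)^\beta$. Blume-Kohout, who proposed it, suggested that another hedging function might do better. This paper answers that question for a qubit, judged by worst-case relative entropy risk as the number of samples $N$ grows. The measurement is any fixed informationally complete POVM with finitely many outcomes, and the hedging function may not depend on $N$. No log-concave hedging function beats the determinant with $\beta\approx0.039$. An oscillating hedging function does beat it, for all these measurements at once. No hedging function is asymptotically minimax.

---

HMLE [1] keeps a state estimate away from zero eigenvalues by maximizing $h(\rho)\mathcal L(\rho)$ instead of the likelihood $\mathcal L(\rho)$. The choice $h=\det^\beta$ was made because it reproduces the classical "add $\beta$" rule in every basis. That argument says nothing about accuracy, and Ref. [1] closes by suggesting that other hedging functions could be more accurate. There are plenty of candidates, including entropy bonuses, purity penalties and dummy counts. Each of these has a concave $\log h$, so finding the estimate remains a convex problem.

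This paper determines whether any such change can help. **For a qubit, a fixed finite informationally complete measurement, and hedging functions independent of $N$, the asymptotic worst-case relative entropy risk $\Gamma$ obeys**

$$
\inf_{\text{all estimators}}\Gamma\;<\;\inf_{\text{all }h}\Gamma\;<\;\min_{\text{log-concave }h}\Gamma\;=\;\Gamma(\det{}^{\beta_*}),\tag{1}
$$

**where $\beta_*\approx0.039$ is the same for every measurement.** The main text explains the three relations in Eq. (1), and the appendices prove them.

**Background:** For classical probabilities, Krichevskiy showed that the best "add $\beta$" rule has $\beta=0.509\ldots$ [2]. It narrowly misses the minimax risk, which Braess and Sauer attained by letting $\beta$ depend on the counts [3].

The closest quantum results are due to Ferrie and Blume-Kohout [4, 5]. They noticed that a nearly pure qubit resembles a coin observed through noise. They deduced that every estimator has worst-case risk $\Omega(N^{-1/2})$ for a fixed discrete measurement, and at least $0.21/\sqrt N$ asymptotically for Pauli tomography. Their numerics gave $\beta\approx0.0389$ as the best exponent for the noisy coin, and showed that HMLE comes close to the minimax risk without reaching it.

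The reduction to a one-parameter boundary problem, and the numerical value of the exponent, are therefore theirs. They considered only powers of the determinant as hedges, however. Eq. (1) concerns all hedging functions, with no assumption of smoothness or unitary invariance.

**Qubit Hedging:** Identify a state $\rho$ with its Bloch vector $r$, and let $\lambda=(1-|r|)/2$ be its smaller eigenvalue. Each of $N$ copies is measured with an informationally complete POVM $\mathcal M$, whose nonzero effects $E_1,\dots,E_K$ have probabilities $p_i(r)=\mathrm{Tr}\,\rho E_i$. The counts $n_i$ give frequencies $f_i=n_i/N$ and a log-likelihood $\ell=\sum_i n_i\log p_i$.

A *hedging function* is an upper semicontinuous function $h$ from the Bloch ball to $[0,\infty)$ that is positive at some full-rank state. It may be tailored to $\mathcal M$, but not to $N$. The estimate $\hat\rho$ maximizes $h\mathcal L$, with ties broken by any deterministic rule.

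Call a unit vector $u$ *regular* if every $p_i(u)>0$. All but finitely many unit vectors are regular. The noise level at a regular $u$ is

$$
\sigma(u)=\tfrac12\sqrt{u^TJ^{-1}u},\qquad J=\sum_i\frac{\nabla p_i\nabla p_i^T}{p_i(u)} .
$$

At an irregular $u$, some $p_i(r)$ is proportional to $1-u\cdot r$, so the radial Fisher information diverges. Setting $\sigma(u)=0$ there makes $\sigma$ continuous. Let $\sigma_{\mathcal M}$ be its maximum, which is $1/\sqrt2$ for the six-outcome Pauli POVM. The figure of merit is

$$
\Gamma=\limsup_{N\to\infty}\frac{\sqrt N}{\sigma_{\mathcal M}}\,\sup_\rho\,\mathbb E\,D(\rho\|\hat\rho).
$$

The hardest states lie in a thin layer, $\lambda=\theta\sigma(u)/\sqrt N$ with $\theta=O(1)$. There, tomography reduces to a *toy problem*: observe $X\sim\mathcal N(\theta,1)$ with $\theta\ge0$, report $a$, and pay

$$
L(\theta,a)=\theta\log(\theta/a)-\theta+a .
$$

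HMLE becomes the rule that maximizes $xa-a^2/2+\beta\log a$. This rule and its risk are

$$
a_\beta(x)=\tfrac12\Big(x+\sqrt{x^2+4\beta}\Big),\qquad R_\beta(\theta)=\mathbb E\,L(\theta,a_\beta(X)).
$$

Define $\beta_*$ as the smallest $\beta$ for which pure states ($\theta=0$) are a worst case, and let $c_*=R_{\beta_*}(0)$. Appendix A proves that $0.036<\beta_*<0.05$. Numerically, $\beta_*\approx0.039$ and $c_*\approx0.468$. For comparison, the original suggestion $\beta=\frac12$ gives $\Gamma\approx0.849$.

**Performance:** The three theorems below hold in the setting just described. The first says that log-concave hedging cannot improve on the determinant.

**Theorem 1.** *Every log-concave hedging function has $\Gamma\ge c_*$, and $\det^{\beta_*}$ has $\Gamma=c_*$. Moreover, if $h$ is log-concave with $\Gamma<\infty$, and $u$ is regular, then there is a single $\beta>0$ such that*

$$
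\limsup_{N\to\infty}\frac{\sqrt N}{\sigma(u)}\,\mathbb E\,D(\rho\|\hat\rho)\ge R_\beta(\theta)
\quad\text{at }r=\Big(1-\frac{2\theta\sigma(u)}{\sqrt N}\Big)u\tag{2}
$$

*for every $\theta\in[0,2]$.*

The reason is that $h$ does not know $N$. At each depth $\lambda$ it has a local exponent $b=d\log h/d\log\lambda$, and as $N$ grows, that depth passes through every position in the boundary layer. After averaging over $\log N$, the risk of $h$ is bounded below by a *mixture* of the risks $R_b$. A convexity property of $R_b$ then shows that one exponent does at least as well as the mixture. Averaging over a scale group is the familiar Hunt–Stein idea [6], applied here to the exponent. Appendix C gives the proof.

It is tempting to expect the same bound for every $h$, but log-concavity really is needed.

**Theorem 2.** *There are constants $\beta,\omega>0$ and $c<c_*$, independent of $\mathcal M$, such that*

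$$
h(\rho)=\det(\rho)^\beta\exp\big[\cos(\omega\log\det\rho)\big]\tag{3}
$$

*(extended by zero to pure states) has $\Gamma\le c$ for every $\mathcal M$. Any sufficiently large $\omega$ works, with a suitable $\beta=\beta_*+O(\omega^{-2})$.*

Inside the boundary layer, the ripples snap $\hat\lambda$ onto a fine geometric grid. Snapping adds a little noise. It also costs log-likelihood, and on average that cost is a constant plus a multiple of $N\hat\lambda^2$. So a fixed $h$ manages to imitate a penalty that depends on $N$. Appendix D shows that the benefit outweighs the noise.

One might now hope that more elaborate ripples could imitate the minimax estimator. They cannot.

**Theorem 3.** *For each $\mathcal M$, the infimum of $\Gamma$ over all hedging functions is strictly larger than its infimum over all estimators.*

Every hedged estimator has a stubborn habit: given new data that agree exactly with its estimate, it keeps that estimate. A minimax estimator would have to revise it, because the boundary layer has become thinner. Appendix E turns this conflict between $N$ and $2N$ samples into a proof.

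**Discussion:** Ref. [1] characterized the determinant by its agreement with "add $\beta$". Theorem 1 supports the same choice on grounds of accuracy. Its proof also describes the cases of equality. If a log-concave $h$ has $\Gamma=c_*$, then along every noisiest direction its local exponent tends to $\beta_*$, apart from a set of depths of logarithmic density zero.

Eq. (3) is a counterexample rather than practical advice. It gives the hedged likelihood many local maxima, and the gain proved here is only of order $\omega^{-2}$. The gap in Theorem 3 comes from a compactness argument and is not quantified.

**Conclusions:** For a qubit and a fixed finite informationally complete measurement, tuning $\beta$ achieves all that $N$-independent convex penalties can achieve in asymptotic worst-case relative entropy. Non-convex penalties do better, but still fall short of minimax. The exact optimum over all $h$ remains open, as does the best hedging function in higher dimensions.

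## Appendix A

This appendix collects the facts needed about the toy problem. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. Put $m(\theta)=\mathbb E\,a_\beta(X)-\theta>0$ and $B(\theta)=\beta\,\partial_\beta R_\beta(\theta)$. Note that $m(0)=R_\beta(0)$.

**Lemma 1.**

(a) *$R_\beta(0)$ increases with $\beta$ from $(2\pi)^{-1/2}$ to $\infty$. For $0<\theta\le2$, $R_\beta(\theta)$ is a strictly convex function of $R_\beta(0)$.*

(b) *There is a $\beta_*\in(0.036,0.05)$ such that $\theta=0$ maximizes $R_\beta$ exactly when $\beta\ge\beta_*$. At $\beta_*$ there is at least one other maximizer, and all the others lie in $[\frac12,\sqrt2]$.*

(c) *At $\beta_*$ we have $m(0)>0.46$, and $\theta/2+0.46\,B(\theta)/B(0)<0$ on $[\frac12,\sqrt2]$.*

*Preliminaries.* Abbreviate $a=a_\beta(x)$ and $S=\sqrt{x^2+4\beta}$. Then
$$x=a-\beta/a,\quad a'=a/S,\quad 1-a'=\beta/(aS),\quad \partial_\beta a=1/S,\quad a(x)a(-x)=\beta .$$
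We have $L(\theta,a)\le(a-\theta)^2/a$. Both $|a(X)-\theta|$ and $\beta/a(X)$ are at most $|X-\theta|+\sqrt\beta$, and $1/a(X)\le2/\theta$ unless $X<\theta/2$. So for any rule $\delta$, locally uniformly in $\beta$,

$$
|\delta-a_\beta|\le C,\quad \delta\ge a_\beta/C\quad\Longrightarrow\quad \mathbb E\,L(\theta,\delta(X))=O(1/\theta).\tag{4}
$$

Let $v$ be exponential with rate $2\beta$, let $s=\sqrt{v/(1+v)}$, and let $\langle\cdot\rangle$ denote the average over $s$. For an independent standard normal $G$, the density of $G/\sqrt v$ is $2\beta/S^3=a''$. Hence $a(x)=\mathbb E(x+G/\sqrt v)_+$. Given $v$, the variable $X+G/\sqrt v$ has variance $1/s^2$. So, with $z=s\theta$,

$$
m=\Big\langle\frac{\varphi(z)}s-\theta\bar\Phi(z)\Big\rangle,\qquad
\mathbb E(1-a')=\langle\bar\Phi(z)\rangle,\qquad
\mathbb E\frac\beta S=\Big\langle\frac{1-s^2}{2s}\varphi(z)\Big\rangle .
$$

The last formula is $\beta\partial_\beta m$, computed by writing $v$ as a fixed random variable divided by $\beta$. Therefore

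$$
B(\theta)=\mathbb E\big[(a-\theta)(1-a')\big]=\Big\langle\frac{1-s^2}{2s}\varphi(z)-\theta\bar\Phi(z)\Big\rangle\le B(0)-\theta\bar\Phi(\theta).\tag{5}
$$

*Proof of (a).* The first claim follows from $R_\beta(0)=\frac12\mathbb E S$. By Eq. (5), $\varphi(0)B(\theta)/B(0)$ is the average of
$$\psi(s)=\varphi(z)-\frac{2z\bar\Phi(z)}{1-s^2}$$
under the law of $s$ reweighted by $(1-s^2)/s$. Its derivative is
$$\psi'(s)=\frac{\theta(1+s^2)}{(1-s^2)^2}\big[(1-s^2)z\varphi(z)-2\bar\Phi(z)\big].$$
This is negative, because $z\varphi(z)\le(1+z^2)\bar\Phi(z)$ and $(1-s^2)(1+4s^2)<2$. Raising $\beta$ multiplies the density of $s$ by a strictly decreasing function. So $B(\theta)/B(0)=dR_\beta(\theta)/dR_\beta(0)$ is strictly increasing in $\beta$.

*Proof of (b).* Let
$$Q_\beta(\theta)=\frac{R_\beta(\theta)-R_\beta(0)}\theta=\log\theta-\mathbb E\log a+\frac{m(\theta)-m(0)}\theta .$$
It is strictly decreasing in $\beta$ by Eq. (5), and tends to $0$ as $\theta\to\infty$ by Eq. (4). Put $P(t)=\Pr(s>t)$ and $A(t)=\langle s^{-1}1_{s>t}\rangle$, so that $0\le tA\le P$. Since $\partial_\theta\mathbb E\log a=\mathbb E(1/S)$ and $m''=\langle s\varphi(z)\rangle$,

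$$
Q_\beta'(\theta)=\int_0^\infty[2-\eta(t)]\varphi(t\theta)\,dt,\qquad \eta(t)=\frac{2P(t)}{1-t^2}-tA(t)\ge0,\tag{6}
$$

where $\eta=0$ for $t\ge1$. As $\theta\to0$, $Q_\beta=\log(\theta/\sqrt\beta)-\frac12+o(1)$. Expanding $\varphi$ thus gives

$$
Q_\beta(\theta)=\log\frac\theta{\sqrt\beta}-\frac12-\frac1{\sqrt{2\pi}}\sum_{j\ge0}\frac{(-\frac12)^j\,\eta_j\,\theta^{2j+1}}{j!\,(2j+1)},\qquad \eta_j=\int_0^1t^{2j}\eta\,dt .
$$

Because $\eta\ge0$, successive truncations bracket the true value. To compute the coefficients, set $\mu_j=\langle s^{2j-1}\rangle$ and $\nu_j=(\mu_j-\mu_{j+1})/2\beta$. Then $\eta_j=\nu_j-\mu_{j+1}/(2j+2)$, and
$$\nu_0=e^\beta\mathsf K_0(\beta),\qquad \mu_0=\beta e^\beta[\mathsf K_0(\beta)+\mathsf K_1(\beta)],\qquad \nu_j=\nu_{j-1}-\frac{\mu_j}{j-\frac12}.$$
Here $\mathsf K_0,\mathsf K_1$ are modified Bessel functions, which arise on substituting $2v=\cosh y-1$. The recurrence is an integration by parts in $v$. The same moments give the power series of Eq. (5). We need only the following rounded values.

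| $\beta$ | $\nu_0$ | $\mu_0$ | Resulting values |
|---|---|---|---|
| $0.036$ | $3.56776$ | $1.16245$ | $m(0)=0.464$, $Q(\frac12)=-0.140$, $Q(1)=0.013$, $Q(\sqrt2)=-0.008$ |
| $0.05$ | $3.27390$ | $1.21022$ | $\eta_0=2.8325$, $\eta_1=1.3252$, $B(0)=0.0653$, $B(\sqrt2)=-0.113$ |

Take $\beta=0.036$ first. We claim that $\eta-2$ changes sign at most twice. Write $c=2\beta$ and $v=t^2/(1-t^2)$, so that $P=e^{-cv}$.

- For $v\le2$, let $F=(1+v)e^{-cv}-1$. Then $F'>\frac12$ and $0<F\le v$, while $d\log t/dv\le1/(2v)$. So $(\eta-2)/t=2F/t-A$ is increasing.
- For $2\le v\le1/c$, we have $\eta\ge(1+2v)e^{-cv}>2$.
- For $v\ge1/c$, we have $d\eta/dv\le(2-c-2cv)P<0$.

A Laplace transform has no more real zeros than its integrand has sign changes [7]. So by Eq. (6), $Q_{0.036}$ has at most two critical points. It starts at $-\infty$, is positive at $1$, is negative at $\sqrt2$, and tends to $0$. It must therefore rise, fall, and rise again. Since it is also negative at $\frac12$, it is negative outside $(\frac12,\sqrt2)$. The same follows for every larger $\beta$.

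At $\beta=0.05$, truncation gives
$$Q_{0.05}(\theta)\le\log\theta+0.9979-1.1299\,\theta+0.0882\,\theta^3 .$$
The right side is increasing, since $1/\theta+0.2646\,\theta^2>1.2$, and it is below $-0.003$ at $\sqrt2$. So $\max_{[1/2,\sqrt2]}Q_\beta$ crosses zero exactly once, at some $\beta_*\in(0.036,0.05)$. This proves (b).

*Proof of (c).* The bound on $m(0)$ follows from the table and (a). Since $B(\theta)/B(0)$ increases with $\beta$, it suffices to prove the other bound at $\beta=0.05$. On $[0,\sqrt2]$,
$$B''=\tfrac12\big\langle s\varphi(z)[3+s^2-(1+s^2)z^2]\big\rangle\ge0,$$
so only the endpoints need checking. Eq. (5) gives $B(\frac12)/B(0)<-1.3$, and the table gives $B(\sqrt2)/B(0)<-1.7$. Both suffice. ∎

## Appendix B

This appendix transfers upper bounds from the toy problem to the qubit, uniformly in the true state.

Suppose that $r\to u$ with $u$ regular, and that $\sqrt N\lambda/\sigma\to\theta$, where $\sigma=\sigma(u)$. Taylor expansion and the central limit theorem give, uniformly for bounded $z\in\mathbb R^3$,

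$$
\ell(r+z/\sqrt N)-\ell(r)=\xi\cdot z-\tfrac12z^TJz+o_P(1),\qquad\xi\Rightarrow\mathcal N(0,J).\tag{7}
$$

Maximize this quadratic over the plane $\theta-u\cdot z/2\sigma=a$. The result is $-\frac12(a-X_N)^2$ plus a term independent of $a$, where $X_N=\theta-u^TJ^{-1}\xi/2\sigma\Rightarrow\mathcal N(\theta,1)$.

If $\alpha$ is the angle between $r$ and $\hat r$, we also have the exact formula

$$
D(\rho\|\hat\rho)=L(\lambda,\hat\lambda)+L(1-\lambda,1-\hat\lambda)+\frac{|r|}2(1-\cos\alpha)\log\frac{1-\hat\lambda}{\hat\lambda}.\tag{8}
$$

Let $\mathcal D$ be the convex set of positive continuous rules that equal $a_1$ outside a bounded interval.

**Lemma 2.** (a) *Let $w$ be continuous and periodic with $|w|\le1$. Let $a^t(x)$ maximize $xa-a^2/2+\beta\log a+w(\log a+t)$. Then $h=\det^\beta e^{w(\log\det)}$ has $\Gamma\le\sup_{t,\theta}\mathbb E\,L(\theta,a^t(X))$.*

(b) *For each $\delta\in\mathcal D$, some estimator has $\Gamma\le\sup_\theta\mathbb E\,L(\theta,\delta(X))$.*

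*Proof.* Let $V$ stand for any random variable whose moments are all bounded uniformly in $N$ and $\rho$. For a state $\tau$, put $\Delta_\tau=ND(f\|p(\tau))$. Agrawal proved that $\mathbb E\,e^{\Delta_\rho/2}\le2^{K-1}$ for every multinomial distribution [8, Theorem I.3], so $\Delta_\rho\le V$.

Compare $\hat\rho$ with $(1-s)\hat\rho+s\tau$. Concavity of $\ell$ and expansion of the $2\times2$ determinant give
$$\beta\log\big[(1-s)^2+s(1-s)\mathrm{Tr}\,\tau\hat\rho^{-1}\big]\le2+s[\ell(\hat\rho)-\ell(\tau)].$$
Taking $s=\frac12$ and $\tau=\rho$ gives $\Delta_{\hat\rho}\le\Delta_\rho+C$. Relative entropy dominates squared Hellinger distance, so

$$
\big|\sqrt{p_i(\hat r)}-\sqrt{p_i(r)}\big|\le V/\sqrt N,\qquad|\hat r-r|\le V/\sqrt N.\tag{9}
$$

Taking $s=1/(2+\Delta_\tau)$ gives $\mathrm{Tr}\,\tau\hat\rho^{-1}\le C(2+\Delta_\tau)$. With $\tau=\rho$, this yields $\lambda\le V\hat\lambda$. With $\tau$ maximally mixed, it yields $\hat\lambda\ge1/(CN)$.

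Since $2|r||\hat r|(1-\cos\alpha)\le|r-\hat r|^2$, the last two terms of Eq. (8) total at most $V\log N/N$. The first term obeys
$$L(\lambda,\hat\lambda)\le V(\lambda-\hat\lambda)^2/\max(\lambda,\hat\lambda).$$
Thus $\sqrt ND$ is uniformly integrable, and it is enough to find its limit in distribution along an arbitrary sequence of true states. After passing to a subsequence, there are three cases.

1. If $\sqrt N\lambda\to\infty$, the last bound gives $\sqrt NL\to0$.
2. Suppose $r\to u$ with $u$ irregular. Apply Eq. (9) to the outcome with $p_i\propto1-u\cdot r$. This gives $\sqrt N\,u\cdot(\hat r-r)\to0$, hence $\sqrt N(\hat\lambda-\lambda)\to0$, and again $\sqrt NL\to0$.
3. Otherwise Eq. (7) applies. We may assume that $\log(\sigma/\sqrt N)\to t$ modulo the period. The maximizing $z$ is tight by Eq. (9), and the term $\beta\log a$ keeps $a=\sqrt N\hat\lambda/\sigma$ away from zero in probability. The limiting objective has an almost surely unique maximizer, because its maximum is convex in $x$ and every maximizing $a$ is a subgradient. So $\sqrt N\hat\lambda/\sigma\Rightarrow a^t(X)$, and $\sqrt ND\Rightarrow\sigma L(\theta,a^t(X))$.

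This proves (a).

For (b), write $\delta=T\circ a_1$, where $T$ is the identity outside a compact subset of $(0,\infty)$. Start from the estimate with $h=\det$. Keep its eigenvectors and replace $\hat\lambda$ by $\epsilon T(\hat\lambda/\epsilon)$, where $\epsilon=\sigma(\hat r/|\hat r|)/\sqrt N$. Do nothing if $\hat r=0$ or $\epsilon=0$. For large $N$ this defines a state, and it changes $\hat\lambda$ by a bounded factor and by $O(\epsilon)$. The bounds on the terms of Eq. (8) therefore survive. In case 2, $\sqrt N\epsilon\to0$. In case 3, the limiting rule becomes $\delta$. ∎

## Appendix C

This appendix proves Theorem 1. Lemmas 1(b) and 2(a), with $w=0$, give $\Gamma(\det^{\beta_*})\le c_*$. For the lower bounds, suppose that $g=\log h$ is concave and $\Gamma<\infty$. Fix a regular $u$ and write $\sigma=\sigma(u)$.

*Step 1: $g$ is nearly constant in tangential directions.* Let $\epsilon$ be small, and let the true state be pure with Bloch vector $v$. Take $N=\lceil C_0/\epsilon^2\rceil$ with $C_0$ large. Since $D\ge(1-v\cdot\hat r)/2$, Markov's inequality gives $v\cdot\hat r\ge1-\epsilon/2$ with probability at least $\frac34$.

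Compare $\hat r$ with $v'=(1-2\epsilon)v$. Optimality gives $g(\hat r)\ge g(v')-ND(f\|p(v'))$. Each $p_i(v')$ is at least $\epsilon/C$, and is at least $1/C$ when $v$ is near $u$. Bounding relative entropy by $\chi^2$,
$$\mathbb E\,ND(f\|p(v'))\le K-1+ND(p(v)\|p(v'))\le C(1+|v-u|^2/\epsilon).$$
By Markov's inequality again, there is a point $x_v$ with $g(x_v)>-\infty$ and

$$
v\cdot x_v\ge1-\epsilon/2,\qquad g(x_v)\ge g((1-2\epsilon)v)-C_1(1+|v-u|^2/\epsilon).\tag{10}
$$

The first inequality holds in every direction $v$, so the convex hull of the $x_v$ contains the ball of radius $1-\epsilon$. In particular $g$ is finite, and hence continuous, on the open Bloch ball.

We claim that for some constant $A$, all large $j$, and all unit vectors $y$,
$$g((1-\epsilon)y)\ge-Aj-6C_1|y-u|^2/\epsilon,\qquad\epsilon=2^{-j}.$$
A large $A$ handles the first $j$. For the induction, write $(1-\epsilon)y$ as a convex combination $\sum\alpha_vx_v$. Then $\sum\alpha_v|x_v-y|^2\le2\epsilon$ and $|x_v-v|^2\le\epsilon$, so
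$$\sum\alpha_v|v-u|^2\le\tfrac32|y-u|^2+18\epsilon .$$
Concavity, Eq. (10) and the case $j-1$ now give
$$g((1-\epsilon)y)\ge-A(j-1)-C_1-4C_1\big(\tfrac32|y-u|^2/\epsilon+18\big).$$
This closes the induction if $A\ge73C_1$.

Concavity along rays extends the bound, with larger constants, to intermediate radii. Also, $g$ is bounded above. So $|g|\le C\log(1/\epsilon)$ on the disc of radius $\sqrt\epsilon$ that is centered at $(1-2\epsilon)u$ and perpendicular to $u$. Being concave, $g$ has Lipschitz constant $O(\epsilon^{-1/2}\log(1/\epsilon))$ on the concentric disc of half that radius. When $\epsilon\asymp N^{-1/2}$, it therefore varies by $o(1)$ over tangential distances $O(N^{-1/2})$.

*Step 2: thresholds.* Put $\gamma(\lambda)=g((1-2\lambda)u)$ and $b(\lambda)=\lambda\gamma'(\lambda)$, using the right derivative. Let the true state be the one in Eq. (2), for any $\theta\ge0$. Let $H(a)$ be the maximum of $\ell+g$ on the slice $u\cdot r=1-2\sigma a/\sqrt N$. Then $H$ is concave, and it is maximized at $\hat a=\sqrt N(1-u\cdot\hat r)/2\sigma$.

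Let $a_N\to a>0$. By Step 1 and Eq. (7), on the slice $a_N$ the concave function $\ell+g$ is approximated, uniformly for bounded $z$, by a strictly concave quadratic. Concavity then forces the two maxima to agree up to $o_P(1)$. So, up to a term independent of the slice,
$$H(a_N)=\gamma(\sigma a_N/\sqrt N)-\tfrac12(a_N-X_N)^2+o_P(1).$$
Put $x_N=a_N-b(\sigma a_N/\sqrt N)/a_N$. For fixed $\zeta\in(0,a)$, concavity of $\gamma$ gives
$$H(a_N\pm\zeta)-H(a_N)\le\pm\zeta(X_N-x_N)-\zeta^2/2+o_P(1).$$
Hence, outside an event of vanishing probability,

$$
X_N\ge x_N\ \Longrightarrow\ \hat a>a_N-\zeta,\qquad X_N\le x_N\ \Longrightarrow\ \hat a<a_N+\zeta.\tag{11}
$$

*Step 3: averaging over $\log N$.* Fix a large $t_0$, and let $t$ be uniform on $[t_0,T]$. Along a subsequence $T\to\infty$, the law of $b(e^{-t})$ converges to a probability measure $\mu$ on $[-\infty,\infty]$. Shifting $t$ by a constant does not change this limit. So $b(\sigma ae^{-t})$ has the same limiting law for *every* $a>0$.

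Apply Eq. (11) with $N=\lceil e^{2t}\rceil$ and $a_N=(a\pm2\zeta)\sqrt Ne^{-t}$. Average over $t$, and then let $\zeta\to0$. With a bar denoting the average,
$$\liminf_T\overline{\Pr}(\hat a>a)\ge\int\Pr(X>a-b/a)\,\mu(db),$$
and the same bound holds with "$<$" in place of "$>$" in both events.

Measuring in the eigenbasis of $\rho$ cannot increase relative entropy, so $\sqrt ND/\sigma\ge L(\theta,\hat a)$. Furthermore,

$$
\mathbb E\,L(\theta,\hat a)=\int_0^\theta\Big(\frac\theta a-1\Big)\Pr(\hat a<a)\,da+\int_\theta^\infty\Big(1-\frac\theta a\Big)\Pr(\hat a>a)\,da.\tag{12}
$$

Replace the events $\hat a\lessgtr a$ in Eq. (12) by $X\lessgtr a-b/a$. For $0<b<\infty$ the result is $R_b(\theta)$, and we use it to define $R_b$ for all other $b$. Fatou's lemma now gives

$$
\limsup_N\frac{\sqrt N}\sigma\,\mathbb E\,D\ \ge\int R_b(\theta)\,\mu(db)\qquad\text{for all }\theta\ge0.\tag{13}
$$

*Step 4: removing the mixture.* We have $R_\infty(0)=\infty$, and $R_b(1)=\infty$ for $b\le0$. Since $\Gamma<\infty$, the measure $\mu$ lives on $(0,\infty)$. Choose $\beta$ with $R_\beta(0)=\int R_b(0)\,d\mu$. Lemma 1(a) and Jensen's inequality turn Eq. (13) into Eq. (2).

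Finally, choose $u$ with $\sigma(u)=\sigma_{\mathcal M}$, and let $\theta_*>0$ maximize $R_{\beta_*}$. If $\beta>\beta_*$, then $R_\beta(0)>c_*$. If $\beta<\beta_*$, then $R_\beta(\theta_*)>c_*$, because the convex function in Lemma 1(a) has negative slope at $\beta_*$ by Lemma 1(c). So $\Gamma\ge c_*$. Equality requires $\beta=\beta_*$ and, by strict convexity, that every limit $\mu$ is the point mass at $\beta_*$. ∎

## Appendix D

This appendix proves Theorem 2. Put $\kappa=2\pi/\omega$ and $w(y)=\cos\omega y$. By Lemma 2(a), it suffices to bound the toy risk of $a^t$. The estimates below are uniform in $t$ and in $\beta\in[0.036,0.05]$.

In the variable $y=\log a$, the objective without ripples is $\Psi_x(y)=xe^y-e^{2y}/2+\beta y$. It is unimodal. Its maximum is at $y_0=\log a$, where now $a=a_\beta(x)$, and $\Psi_x''(y_0)=-(a^2+\beta)$. Call the points of $\kappa\mathbb Z-t$ *crests*. The maximizer $y_1=\log a^t(x)$ lies between the two crests adjacent to $y_0$, so $|y_1-y_0|\le\kappa$. Strong concavity in $a$ also gives $|a^t-a|\le2$. By Eq. (4), the risk is $O(1/\theta)$ uniformly in $\kappa\le1$, so only bounded $\theta$ matter.

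Define
$$G(x)=\max_y[\Psi_x(y)+w(y+t)]-\Psi_x(y_0)-1 .$$
This is a difference of convex functions, with $G'=a^t-a$ almost everywhere. Trying the nearest crest shows that $-C\kappa^2(1+x^2)\le G\le0$.

For bounded $x$, it follows that $1-w(y_1+t)=O(\kappa^2)$, so $y_1$ is within $O(\kappa^2)$ of a crest. Let $\kappa d(x)$ be the distance from $y_0$ to the nearest crest. Then $|y_1-y_0|\ge\kappa d-O(\kappa^2)$, while
$$\Psi_x(y_0)-\Psi_x(y_1)\le-G\le\tfrac12(a^2+\beta)\kappa^2d^2+O(\kappa^3).$$
Together these give
$$(y_1-y_0)^2=\kappa^2d^2+O(\kappa^3),\qquad G=-\tfrac12(a^2+\beta)\kappa^2d^2+O(\kappa^3).$$

The function $y_0(x)$ is smooth with positive derivative, and $d^2$ is a periodic function of $y_0/\kappa$ with mean $\frac1{12}$. So $d^2\to\frac1{12}$ weakly as $\kappa\to0$, as in the classical analysis of quantization noise [9]. Hence $G/\kappa^2\to-(a^2+\beta)/24$ weakly, and this limit has derivative $-aa'/12$.

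For bounded $\theta$ and all $x$,
$$L(\theta,a^t)-L(\theta,a)=(1-\theta/a)\,G'+\tfrac\theta2(y_1-y_0)^2+O(\kappa^3).$$
Integrate against $\varphi(x-\theta)$. In the first term, integrate by parts, take the limit, and integrate by parts again. The bound on $G$ controls the tails. Uniformly for bounded $\theta$,
$$\mathbb E\,L(\theta,a^t)=R_\beta(\theta)+\frac{\kappa^2}{12}\Big(\frac\theta2-\mathbb E[(a-\theta)a']\Big)+o(\kappa^2).$$
By Eq. (5), $\mathbb E[(a-\theta)a']=m(\theta)-B(\theta)$. From here on, evaluate $m$ and $B$ at $\beta_*$, and choose
$$\beta=\beta_*\Big[1+\frac{\kappa^2}{12}\Big(\frac{0.46}{B(0)}-1\Big)\Big].$$
Then
$$\mathbb E\,L(\theta,a^t)=R_{\beta_*}(\theta)+\frac{\kappa^2}{12}\Big[\frac\theta2-m(\theta)+0.46\frac{B(\theta)}{B(0)}\Big]+o(\kappa^2).$$
By Lemma 1(b,c), the bracket is negative at every maximizer of $R_{\beta_*}$, including $\theta=0$. It is therefore uniformly negative on a neighborhood of this compact set. Outside that neighborhood, $R_{\beta_*}$ is bounded away from $c_*$. So for every sufficiently small $\kappa$, the supremum over $t$ and $\theta$ is a constant $c<c_*$. Nothing in this calculation involves $\mathcal M$. ∎

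## Appendix E

This appendix proves Theorem 3. Let $c_0=\inf_{\delta\in\mathcal D}\sup_\theta\mathbb E\,L(\theta,\delta(X))$. By Lemma 2(b), the infimum of $\Gamma$ over all estimators is at most $c_0$. It remains to show that $\inf_h\Gamma>c_0$.

*Step 1: a least favorable prior.* By Eq. (4), the risk of each rule in $\mathcal D$ extends continuously to $[0,\infty]$ and vanishes at $\infty$. The average risk is convex in the rule, and is continuous and affine on the compact set of priors. Fan's minimax theorem [10] therefore gives a prior $\pi$ whose average risk has infimum $c_0$ over $\mathcal D$.

Two-point priors show that $c_0>0$, so $\pi$ is not the point mass at $0$. Nor does it have mass at $\infty$, since removing that mass and renormalizing would raise the infimum above $c_0$.

From now on, let $\delta(x)$ be the posterior mean for $\pi$. It is positive, continuous and nondecreasing. For any report $\hat a$ that is conditionally independent of $\theta$ given $X$,

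$$
\mathbb E\,L(\theta,\hat a)=\mathbb E\,L(\theta,\delta(X))+\mathbb E\,L(\delta(X),\hat a).\tag{14}
$$

Take rules in $\mathcal D$ that equal $\delta$ on growing intervals and lie between $\delta$ and $a_1$ elsewhere. By dominated convergence, they send the last term to zero. So $\mathbb E\,L(\theta,\delta(X))=c_0$.

This rule *cannot* satisfy

$$
\delta\Big(\frac{x+\delta(x)}{\sqrt2}\Big)=\sqrt2\,\delta(x)\qquad\text{for all }x.\tag{15}
$$

To see why, let $q$ be the marginal density of $X$. Tweedie's formula [11] says that $\delta(x)-x=q'(x)/q(x)$. Since $q$ is integrable, $\delta(x_0)<x_0$ at some $x_0$. The map $x\mapsto(x+\delta(x))/\sqrt2$ is a bijection of $\mathbb R$. Under Eq. (15), its inverse divides $\delta$ by $\sqrt2$ and multiplies $x-\delta$ by $\sqrt2$. Iterating from $x_0$ would give $x\to+\infty$ with $\delta(x)\to0$, contradicting monotonicity.

*Step 2: a nearly optimal estimator must follow $\delta$.* Suppose that $\inf_h\Gamma\le c_0$. Then there is a sequence of pairs $(h,N)$, with $N\to\infty$, whose normalized worst-case risk is at most $c_0+o(1)$ at *both* $N$ and $2N$ samples.

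Fix $u$ with $\sigma=\sigma(u)=\sigma_{\mathcal M}$, and put $W=(N\log N)^{-1/4}$. Note that $W\gg N^{-1/2}\gg W^2$. Let $\tilde r\in\mathbb R^3$ be the least-squares fit of $p(\tilde r)$ to $f$, with weights $1/p_i(u)$. Give count vectors the affine coordinates
$$X=\sqrt N(1-u\cdot\tilde r)/2\sigma,\qquad Y=\tilde r_\perp/W,\qquad Z=\sqrt N\,(f-p(\tilde r)),$$
where $\perp$ denotes the component perpendicular to $u$. A *box* is the set of count vectors with $X$ in a fixed compact interval of positive length, $|Z|$ at most a positive constant, and $|Y|$ at most a constant in $(0,1)$. Every box, at $N$ or $2N$ samples, has $\asymp N^{(K+1)/2}W^2$ elements.

Draw $\theta$ from $\pi$, and draw $y$ uniformly from the unit disc perpendicular to $u$. Let the true state point along $u+Wy$, with $\lambda=\min(\theta\sigma/\sqrt N,\frac12)$. For bounded $\theta$,
$$r=(1-2\theta\sigma/\sqrt N)u+Wy+o(N^{-1/2}).$$
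The multinomial local limit theorem says that count probabilities are asymptotic to the Gaussian density, uniformly within $O(\sqrt N)$ of the mean. In that Gaussian, the residual $Z$ is independent of $\tilde r$, with a density $\chi$. Averaging over $y$ integrates out the tangential noise, since $W\gg N^{-1/2}$. So the law of $(\theta,n)$ is within $o(1)$, in total variation, of the law proportional to

$$
\pi(d\theta)\,\varphi(X-\theta)\,\chi(Z)\,1_{|Y|\le1}.\tag{16}
$$

Put $\hat a=\sqrt N\hat\lambda/\sigma$, and take any subsequential limit of $(\theta,X,\hat a)$, with $\hat a\in[0,\infty]$. By Eq. (16), the limiting $\hat a$ is conditionally independent of $\theta$ given $X$. Eq. (8) and Fatou's lemma give $\mathbb E\,L(\theta,\hat a)\le c_0$. Then Eq. (14) forces $\hat a=\delta(X)$. Hence $\hat a-\delta(X)\to0$ in probability.

In particular $\hat\lambda=O_P(N^{-1/2})$. The last term of Eq. (8) then gives $\alpha^2\log N=O_P(N^{-1/2})$, so $\alpha=o_P(W)$. The law in Eq. (16) gives each element of a box a probability comparable to the inverse of its size. So all but a vanishing fraction of each box is *good*, meaning that
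$$\hat a=\delta(X)+o(1),\qquad\hat r_\perp=W(Y+o(1)),$$
for a tolerance that tends to zero slowly enough. Because $W^2\ll N^{-1/2}$, good vectors also satisfy $\sqrt N(1-u\cdot\hat r)/2\sigma=\delta(X)+o(1)$. The same statements hold at $2N$ samples, with the same $W$.

*Step 3: doubling the data.* Fix any compact interval $I$ of positive length. Take a good $n$ in the box $X\in I$, $|Y|\le\frac12$, $|Z|\le1$, and let $\hat r$ be its estimate. Append $N$ further observations with counts $n''=Np(\hat r)+O(1)$, and let $\hat r'$ be the estimate from $n'=n+n''$.

Since $\hat r$ is optimal for $n$ and $\hat r'$ is optimal for $n+n''$, the appended data are at least as likely under $\hat r'$ as under $\hat r$. Thus
$$D\big(n''/N\,\|\,p(\hat r')\big)\le D\big(n''/N\,\|\,p(\hat r)\big)=O(N^{-2}).$$
Pinsker's inequality gives $\hat r'=\hat r+O(1/N)$, with constants independent of $h$. It follows that $n=n'-Np(\hat r')+O(1)$, so each $n'$ arises from a bounded number of vectors $n$.

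The coordinates of $n'$ at $2N$ samples are
$$X'=\frac{X+\delta(X)}{\sqrt2}+o(1),\qquad Y'=Y+o(1),\qquad Z'=\frac Z{\sqrt2}+o(1).$$
So the vectors $n'$ fill a nonvanishing fraction of a box, and at least one of them is good. For that vector,
$$\delta(X')+o(1)=\sqrt{2N}\,\hat\lambda'/\sigma=\sqrt2\,\delta(X)+o(1).$$
In the limit, Eq. (15) holds at some point of $I$. Since $I$ was arbitrary and $\delta$ is continuous, it holds everywhere. This contradicts Step 1. ∎

## References

[1] R. Blume-Kohout, "Hedged maximum likelihood estimation," arXiv:1001.2029; Phys. Rev. Lett. **105**, 200504 (2010).

[2] R. E. Krichevskiy, IEEE Trans. Inf. Theory **44**, 296 (1998).

[3] D. Braess and T. Sauer, J. Approx. Theory **128**, 187 (2004).

[4] C. Ferrie and R. Blume-Kohout, "Estimating the bias of a noisy coin," arXiv:1201.1493; AIP Conf. Proc. **1443**, 14 (2012).

[5] C. Ferrie and R. Blume-Kohout, "Minimax quantum tomography: the ultimate bounds on accuracy," arXiv:1503.03100; Phys. Rev. Lett. **116**, 090407 (2016).

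[6] J. Kiefer, Ann. Math. Statist. **28**, 573 (1957).

[7] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer, 1976), Part V, Ch. 1.

[8] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," arXiv:1904.02291; IEEE Trans. Inf. Theory **66**, 6297 (2020).

[9] W. R. Bennett, Bell Syst. Tech. J. **27**, 446 (1948).

[10] K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).

[11] B. Efron, J. Amer. Statist. Assoc. **106**, 1602 (2011).
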